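\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Calibrated Forecasts: Shorter Horizons for Three or More Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the weather has $m$ possible states, the classical horizon for a
calibration error of $1/N$ is of order $N^{m+1}$. We show that order
$N^{3.61}$ is enough for three states, and order $N^{m+0.551}$ for $m\geq4$
states. The proof is by the minimax theorem, and it turns any improvement of
the exponent for two states into an improvement for every $m$.
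\end{abstract}

Suppose that each day is sunny, cloudy, or rainy, and that a forecaster
announces the three probabilities one day ahead. Group together the days that
received the same forecast. The forecaster's \emph{calibration error} is the
distance between that forecast and the observed distribution of the weather in
the group, averaged over all days. How many days are needed to bring the
expected error down to $1/N$, whatever the weather does?

That some number of days is enough was discovered by Foster and Vohra (1998).
For two states, the minimax proof of Hart (2023) gives the horizon $N^{3}$. One
may assume that the strategy of the ``rainmaker'' is known, and then round the
true probabilities to a grid. There are $N$ grid points, and about $N^{2}$ days
per point make the sampling noise small. With $m$ states the grid has about
$N^{m-1}$ points, and the horizon becomes $N^{m+1}$; see also Mannor and Stoltz
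(2010).

For two states the exponent $3$ is now known not to be optimal. Dagan et al.\
(2025) were the first to lower it, building on the sign-preservation game of
Qiao and Valiant (2021). Explicit exponents followed in Dai and Fishelson
(2026) and Chen (2026), and Noarov (2026) placed the best exponent between
$2.38$ and $2.551$. For a fixed $m\geq3$ we know of no published exponent below
$m+1$.\footnote{The horizons of Peng (2025) and Fishelson and Mohri (2026) are
polynomial in $m$ but grow at least exponentially in $N$, and so they concern a
different regime.} It does not help to run a two-state procedure for each state
separately, because days are grouped by the \emph{entire} forecast. Moreover,
the two-state procedures repeat old forecasts in order to cancel their errors,
and cancelling the error in one coordinate adds noise to the others.

We show that the gain nevertheless carries over to every $m$. The idea is to let
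the rainmaker choose, at the end of the game, the signs with which the errors
are counted. A forecaster who knows the rainmaker's strategy then knows the
expected signs, and can tell which forecasts are cheap. She uses coarse
forecasts while they are cheap, and refines a cell of her grid only when both
signs are likely there. We will see that this can happen only if, along the row
of that cell, later refinements have a good chance of all being on its left,
and also a good chance of all being on its right. A row with many such cells
would provide a rainmaker's strategy in the \emph{two-state} game that is better
than is possible. Refinements are therefore rare.

\bigskip

We turn to the formal statement. In period $t=1,\dots,T$ the rainmaker chooses
the \emph{weather} $a_t$, one of the $m$ unit vectors of $\mathbb{R}^m$.
Simultaneously the forecaster chooses a probability vector $c_t$, the
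\emph{forecast}, from a finite set that she fixes in advance. Both players
observe and remember all earlier moves. With $\|\cdot\|$ denoting the
$\ell_1$-norm, the \emph{calibration score} is\footnote{For $m=2$ this is twice
the score of Hart (2023). Finiteness of the set of forecasts is not a real
restriction: rounding to a grid of mesh $1/T$ raises $K_T$ by $O(1/T)$ at most.}
\[
K_T:=\frac1T\sum_{c}\|G(c)\|,\qquad\text{where}\quad
G(c):=\sum_{t=1}^{T}\mathbf{1}_{c_t=c}\,(a_t-c).
\]
Call $q$ a \emph{binary exponent} if, when $m=2$, there is a constant $C$ such
that for every $T$ the forecaster can guarantee $\E[K_T]\leq CT^{-1/q}$. The
only result on calibration that we take from the literature is the following.

\begin{theorem}[Two states]\label{th:two}
There is a binary exponent $q<3$ \emph{(Dagan et al.\ 2025)}. In fact, every
$q>329/129=2.5503\ldots$ is a binary exponent \emph{(Noarov
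2026)}.\footnote{Noarov states this as $\E[TK_T]\leq T^{\gamma^*+o(1)}$ against
every adaptive adversary, with $\gamma^*\leq200/329$.}
\end{theorem}

Our result is:

\begin{theorem}[Calibration]\label{th:main}
Let $q\in(2,3)$ be a binary exponent, let $m\geq3$, and put
\[
r:=1+\frac{9}{6-q}\quad\text{if }m=3,\qquad\qquad r:=m+q-2\quad\text{if }m\geq4 .
\]
There is a constant $C$, depending only on $m$ and $q$, such that whenever
$N\geq2$ and $T\geq CN^{r}\log N$, some mixed strategy of the forecaster yields
$\E[K_T]\leq1/N$ against all strategies of the rainmaker.
\end{theorem}

In both cases $r<m+1$. Taking $q=2.5505$ gives $r<3.61$ for $m=3$ and
$r<m+0.551$ for $m\geq4$, which are the horizons in the abstract. From now on
$C$ denotes a constant that depends only on $m$ and $q$, and may change from
line to line.

We will work with an auxiliary game. Put $k:=m-1$ and drop the last coordinate,
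so that $a_t\in[0,1]^k$. Fix a number $\eps\leq1/2$ that is a power of $1/2$.
The \emph{scales} are $\ell=1,1/2,1/4,\dots,\eps$. A \emph{cell} of scale $\ell$
is a cube $y+[0,\ell)^k$ with $y\in\ell\mathbb{Z}^k\cap[0,1]^k$; there are at
most $(2/\ell)^k$ of them. This cell has $2^k$ \emph{forecasts}, namely, the
points $c$ with $c^i\in\{y^i-\ell,\,y^i+2\ell\}$ for each $i$ (superscripts
denote coordinates). Thus
\begin{equation}\label{eq:dist}
\ell\leq|p^i-c^i|\leq2\ell\qquad\text{for every $p$ in the cell and every $i$.}
\end{equation}
Let $D$ be the set of all these forecasts; forecasts of different cells count as
different elements even if they coincide as points. In the auxiliary game the
forecaster chooses $c_t\in D$. After period $T$ the rainmaker chooses a function
$U:D\to\{-1,1\}^k$, and receives
\[
\Pi:=\sum_{t=1}^{T}U(c_t)\cdot(a_t-c_t).
\]

\begin{proposition}\label{p:reply}
In the auxiliary game, every mixed strategy of the rainmaker has a reply such
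that
\[
\E[\Pi]\leq5k\eps T+C\eps^{1-r}\log(1/\eps).
\]
\end{proposition}

Theorem \ref{th:main} follows. The auxiliary game is finite, and so by the
minimax theorem (von Neumann 1928) a single mixed strategy of the forecaster
guarantees this bound. Since $\max_U\Pi=\sum_{c\in D}\|G(c)\|$, the same bound
holds for the expectation of this sum. To return to the original game, restore
the last coordinate as $1$ minus the sum of the others, which at most doubles
the error. Then announce, in place of $c$, a probability vector nearest to $c$.
This again at most doubles the error, because the average weather on the days
when $c$ is chosen is itself a probability vector. Merging elements of $D$ that
lead to the same announcement cannot increase the error. Hence
\[
\E[K_T]\leq20k\eps+C\eps^{1-r}\log(1/\eps)/T,
\]
and it remains to take $\eps$ between $1/(80kN)$ and $1/(40kN)$.

The binary exponent enters the proof of the proposition only through the next
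lemma. It is a version of the known lower-bound reductions for two states (see
Remark (c)), and we prove it in the form that we need.

\begin{lemma}\label{l:rec}
Let $x_1,\dots,x_S$ be a random sequence, of random length $S\geq0$, of distinct
elements of $\{1,\dots,n\}$, and let $0<w\leq1$. Assume that for every $j$,
conditionally on $S\geq j$ and on $x_1,\dots,x_j$, each of the events
\[
\text{``all later terms exceed $x_j$''}\quad\text{and}\quad
\text{``all later terms are below $x_j$''}
\]
has probability at least $w$ (both events occur when $S=j$). Then
$\E[S]\leq Cw^{-q}n^{q-2}$.
\end{lemma}

\begin{proof}
We may take $n$ even. Assume first that $S\leq s$ for some fixed integer $s$.
Put $R:=n^2/4$, and consider the two-state game with $sR$ periods; in this proof
$a_t\in\{0,1\}$ and $c_t\in[0,1]$ are scalars. Cut $[1/4,3/4)$ into consecutive
half-open intervals $I_1,\dots,I_n$ of equal length. The rainmaker draws the
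sequence in advance. In the $j$-th block of $R$ periods, for $j\leq S$, he makes
it rain independently with probability equal to the midpoint of $I_{x_j}$. After
block $S$ he tosses a fair coin, and makes the remaining days either all rainy
or all dry.

Fix a strategy of the forecaster, and let $G_j(c)$ be the value of $G(c)$ after
block $j$, with positive and negative parts $G_j^+(c)$ and $G_j^-(c)$. Let
$\alpha_j(c)$ be the indicator that all the intervals $I_{x_i}$ with $i>j$ lie
strictly to the right of $c$, and $\beta_j(c)$ the indicator that they all lie
strictly to its left. Define
\[
\Phi_j:=\sum_c\Big[\big(\alpha_j(c)-\tfrac w2\big)G_j^+(c)
+\big(\beta_j(c)-\tfrac w2\big)G_j^-(c)\Big].
\]
Then $\Phi_0=0$ and $\Phi_S\leq\sum_c|G_S(c)|$.

Condition on $S\geq j$ and on $x_1,\dots,x_j$. The play in the first $j$ blocks
is then independent of the rest of the sequence. Let $I:=I_{x_j}$, with midpoint
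$p$. We estimate the expected change in the term of $c$ from $\Phi_{j-1}$ to
$\Phi_j$.

If $c$ is to the left of $I$, then $\alpha_{j-1}(c)=\alpha_j(c)$ and
$\beta_{j-1}(c)=0$, and so the change is at least
\[
\big(\alpha_j(c)-w\big)\big(G_j^+(c)-G_{j-1}^+(c)\big)
+\tfrac w2\big(G_j(c)-G_{j-1}(c)\big).
\]
The product has nonnegative expectation: its factors are independent,
$\E[\alpha_j(c)]\geq w$, and $G(c)$ is a submartingale during the block. Since
$p-c\geq1/(4n)$, the expected change is at least $w/(8n)$ times the expected
number of uses of $c$ in the block. The same holds when $c$ is to the right of
$I$.

If $c\in I$, then its term in $\Phi_{j-1}$ equals $-(w/2)|G_{j-1}(c)|$, while
its term in $\Phi_j$ has expectation at least $(w/2)\E|G_j(c)|$. The expected
change is thus at least $(w/2)\E|G_j(c)-G_{j-1}(c)|$.

Let $R'$ be the expected number of periods of the block in which $c_t\notin I$.
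Adding up, with $t$ ranging over the block, we get
\begin{equation}\label{eq:gain}
\E[\Phi_j-\Phi_{j-1}]\geq\frac w2\Big(\frac{R'}{4n}
+\E\Big|\sum_t\mathbf{1}_{c_t\in I}\,(a_t-c_t)\Big|\Big).
\end{equation}
The sum $Z:=\sum_t(a_t-p)$ has variance $\sigma^2\geq3R/16$ and fourth moment
$3\sigma^4+\sigma^2(1-6p(1-p))\leq3\sigma^4$, and so H\"older's inequality gives
$\E|Z|\geq\sigma/\sqrt3\geq n/8$. The part of $Z$ that comes from periods with
$c_t\notin I$ has second moment at most $R'/4$. Also $|c_t-p|\leq1/(4n)$ when
$c_t\in I$. The last expectation in (\ref{eq:gain}) is therefore at least
$n/8-\sqrt{R'}/2-n/16$. If $R'\leq n^2/256$ this is at least $n/32$; otherwise
$R'/(4n)\geq n/1024$. In both cases the right side of (\ref{eq:gain}) is at
least $wn/2048$.

Summing over $j$ yields $\E\sum_c|G_S(c)|\geq wn\,\E[S]/2048$. Rainy days do not
reduce $G^+(c)$ and dry days do not reduce $G^-(c)$, and so in expectation at
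least half of this error remains at the end of the game. Since $q$ is a binary
exponent, it follows that
\[
wn\,\E[S]\leq C(sn^2)^{1-1/q}.
\]

For a general sequence, apply this to its first $\min\{S,s\}$ terms, which also
satisfy the assumption. We get $\PP[S\geq s]\leq Cw^{-1}n^{1-2/q}s^{-1/q}$,
which is at most $1/2$ for some integer $s\leq Cw^{-q}n^{q-2}$. Conditionally on
any initial segment, the rest of the sequence again satisfies the assumption.
Hence $\PP[S\geq js]\leq2^{-j}$ for all $j$, and $\E[S]\leq2s$.
\end{proof}

\bigskip

\begin{proof}[Proof of Proposition \ref{p:reply}]
By Kuhn's (1953) theorem we may take the rainmaker's strategy to be a behavior
strategy. Let $h_t$ be the history of the first $t$ periods, and put
\[
p_t:=\E[a_t\mid h_{t-1}],\qquad u_t(c):=\E[U(c)\mid h_t]\in[-1,1]^k .
\]
For each $c$ the sequence $u_t(c)$ is a martingale. Unlike $p_t$, it depends on
the forecaster's own strategy as well.

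\medskip
\emph{The reply.} The \emph{cost} in period $t$ of a forecast $c$ of scale
$\ell$ is
\[
u_{t-1}(c)\cdot(p_t-c)+\ell\,\|u_{t-1}(c)\| .
\]
Suppose that a cell of scale $\ell$ contains $p_t$, and that all its forecasts
cost at least $4k\eps$. We claim that there are a coordinate $i$ and forecasts
$c,c'$ of this cell such that
\begin{equation}\label{eq:split}
u_{t-1}^i(c)>\eps/\ell\qquad\text{and}\qquad u_{t-1}^i(c')<-\eps/\ell .
\end{equation}
If not, then for each $i$ either $u^i_{t-1}\leq\eps/\ell$ at all forecasts of
the cell, or $u^i_{t-1}\geq-\eps/\ell$ at all of them. Choose $c^i<p_t^i$ in the
first case, and $c^i>p_t^i$ otherwise. By (\ref{eq:dist}), each coordinate
contributes at most $3\eps$ to the cost of the resulting forecast $c$, a
contradiction.

A forecast is \emph{old} in period $t$ if it appears in $h_{t-1}$. Period $t$ is
\emph{blocked} if every old forecast costs at least $4k\eps$. List the forecasts
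of the cells that contain $p_t$, from the largest scale to the smallest and in a
fixed order within each cell, and let $b_t$ be the first one that is not old. In
a blocked period $b_t$ exists, because (\ref{eq:split}) is impossible when
$\ell=\eps$. The \emph{admissible} forecasts are the old forecasts that cost at
most $4k\eps$, together with $b_t$ if the period is blocked. Whatever the
function $u_{t-1}$ is, there is at least one admissible forecast.

We construct, by backward induction, a behavior strategy that uses only
admissible forecasts. Suppose that it has been defined at all histories longer
than $h_{t-1}$. Then $u_{t-1}$ is an affine function of the distribution $\mu$
from which the forecast is drawn at $h_{t-1}$. Map $\mu$ to the set of
distributions on the forecasts that are admissible for this $u_{t-1}$. This
correspondence has nonempty convex values, and its graph is closed because
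admissibility is defined by weak inequalities. By Kakutani's (1941) theorem it
has a fixed point, which we use at $h_{t-1}$. This strategy is our reply.

\medskip
\emph{The payoff.} Let $Y_\ell$ be the number of distinct forecasts of scale
$\ell$ that are used. We claim that
\begin{equation}\label{eq:pay}
\E[\Pi]\leq5k\eps T+C\log(1/\eps)\sum_\ell\frac{\E[Y_\ell]}{\ell}.
\end{equation}
We have $\E[\Pi]=\sum_t\E[u_t(c_t)\cdot(a_t-c_t)]$ and $|a_t^i-c_t^i|\leq3$. The
first use of each forecast contributes at most $3k$. Given $h_{t-1}$, the
weather $a_t$ is independent of $c_t$ and has mean $p_t$. Therefore, by
admissibility, the expected contribution of the later uses of a forecast $c$ of
scale $\ell$ is at most
\begin{equation}\label{eq:old}
\E\sum_t\mathbf{1}_{c_t=c,\ c\text{ is old}}
\Big(4k\eps-\ell\,\|u_{t-1}(c)\|+3\,\|u_t(c)-u_{t-1}(c)\|\Big).
\end{equation}

Put $w:=\eps/\ell$ and $\varphi(v):=\int_0^{|v|}\log(1+x/w)\,dx$. Then
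$\varphi''(v)=1/(w+|v|)$, and $0\leq\varphi\leq\log(1+1/\eps)$ on $[-1,1]$. Fix
a coordinate $i$, and write $v:=u^i_{t-1}(c)$, $\delta:=u^i_t(c)-v$, and
$M:=w+|v|+|\delta|$. By Taylor's formula,
\[
B_t:=\varphi(v+\delta)-\varphi(v)-\varphi'(v)\delta\geq\frac{\delta^2}{2M}.
\]
Since $4|\delta|\leq\ell M+4\delta^2/(\ell M)$ and
$\ell M\leq\eps+\ell|v|+|\delta|$, we get
\begin{equation}\label{eq:noise}
3|\delta|-\ell|v|\leq\eps+8B_t/\ell .
\end{equation}
Sum the nonnegative terms $B_t$ over \emph{all} periods in which $c$ is old. The
terms $\varphi'(v)\delta$ have mean zero and the others telescope, and so the
expected sum is at most $\log(1+1/\eps)\,\PP[c\text{ is used}]$. Substituting
(\ref{eq:noise}) in (\ref{eq:old}) for every $i$, and summing over $c$, gives
(\ref{eq:pay}).

\medskip
\emph{The number of refinements.} A cell is \emph{exhausted} in period $t$ if
the period is blocked, the cell contains $p_t$, and all its forecasts are old.
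This is determined by $h_{t-1}$. Let $X_\ell$ be the number of cells of scale
$\ell$ that are ever exhausted. When a forecast of scale $\ell/2$ is used for
the first time, the cell of scale $\ell$ that contains its cell is exhausted.
Hence
\begin{equation}\label{eq:YX}
Y_1\leq4^k\qquad\text{and}\qquad Y_{\ell/2}\leq4^kX_\ell .
\end{equation}
We claim that, with $w=\eps/\ell$ as above,
\begin{equation}\label{eq:count}
\E[X_\ell]\leq C\ell^{-k}\min\big\{1,\ \ell^{\,3-q}w^{-3}\big\}.
\end{equation}
The first bound just counts the cells. For the second we may assume that
$w\geq\ell$, since otherwise the minimum is $1$.

To each exhausted cell assign, as its \emph{direction}, the least coordinate $i$
for which (\ref{eq:split}) holds in the first period in which it is exhausted.
Put $H:=2+\lceil6k/w\rceil$. Fix a coordinate $i$, a row of cells of scale
$\ell$ parallel to the $i$-th axis, and a residue modulo $H$. The cells whose
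position in the row has this residue form a \emph{family}. There are at most
$C\ell^{-(k-1)}/w$ families, and each has at most $2w/\ell$ cells, which we
number from left to right. List the exhausted cells of the family that have
direction $i$, in the order in which they are first exhausted. We will show that
this random sequence satisfies the assumption of Lemma \ref{l:rec}, with $w/2$
in place of $w$.

Condition on a history $h_{t-1}$ at which the $j$-th cell of the list is first
exhausted; this history determines the first $j$ terms. Let $c$ be a forecast of
that cell with $u^i_{t-1}(c)>w$. Suppose that a cell of the family that lies to
its left is exhausted in a later period $t'$. Then
$p_{t'}^i-c^i\leq-(H-2)\ell$, whereas in each of the other coordinates $p_{t'}$
and $c$ differ by at most $2\ell$. Period $t'$ is blocked and $c$ is old, and so
the cost of $c$ is positive. Thus
\[
0<u^i_{t'-1}(c)\,(p^i_{t'}-c^i)+3k\ell,
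\qquad\text{which implies}\qquad
u^i_{t'-1}(c)\leq\frac{3k}{H-2}\leq\frac w2 .
\]
Stop the martingale $u^i(c)$ at time $t'-1$ for the first such $t'$, and at time
$T$ if there is none. Since the martingale is bounded by $1$,
\[
w<u^i_{t-1}(c)\leq\frac w2+\PP[\text{there is no such }t'\mid h_{t-1}].
\]
With probability at least $w/2$, then, all later cells of the list lie to the
right of the $j$-th one. The same argument with the forecast $c'$ of
(\ref{eq:split}) shows that with probability at least $w/2$ they all lie to its
left. Averaging over the histories that give the same first $j$ terms yields the
assumption of the lemma.

The expected length of the list is therefore at most $Cw^{-q}(w/\ell)^{q-2}$.
Every exhausted cell belongs to one of the lists. Multiplying by the number of
families gives $\E[X_\ell]\leq C\ell^{\,3-q-k}w^{-3}$, which proves
(\ref{eq:count}).

\medskip
\emph{Summing over the scales.} Since $k+1=m$ and $w=\eps/\ell$, inequalities
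(\ref{eq:YX}) and (\ref{eq:count}) give
\[
\sum_\ell\frac{\E[Y_\ell]}{\ell}\leq
C\sum_\ell\min\big\{\ell^{-m},\ \eps^{-3}\ell^{\,6-m-q}\big\}.
\]
If $m\geq4$ then $6-m-q<0$. The second bounds form a geometric series whose
largest term is at $\ell=\eps$, and so the sum is at most $C\eps^{3-m-q}$. If
$m=3$ then the first bound decreases in $\ell$ and the second increases. They
meet at $\ell=\eps^{3/(6-q)}$, the terms decay geometrically on both sides of
this point, and the sum is at most $C\eps^{-9/(6-q)}$. In both cases we obtain
$C\eps^{1-r}$, and (\ref{eq:pay}) completes the proof.
\end{proof}

\bigskip

\noindent\textbf{Remarks.} \emph{(a)} In terms of the expected total error
$\E[TK_T]$, the classical bounds are $O(T^{3/4})$ for three states and
$O(T^{4/5})$ for four. Theorem \ref{th:main} gives $O(T^{0.723})$ and
$O(T^{0.781})$, respectively. Any other norm in the definition of $K_T$ changes
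only the constants.

\emph{(b)} We do not lower the exponent for two states, and we do not claim that
$r$ is optimal for any $m$. Every further improvement for two states lowers $r$
for all $m\geq3$. The strict inequality $r<m+1$ needs only the result of Dagan
et al.\ (2025); the numerical values rest on Noarov (2026).

\emph{(c)} Several ingredients come from the work on two states. Forcing
calibration error by a sequence of cells, as in Lemma \ref{l:rec}, is due to
Qiao and Valiant (2021). Drawing the sequence in advance, and analyzing it with
a potential, is due to Dagan et al.\ (2025); see also Chen (2026) and Noarov
(2026). The use of several scales, with old forecasts repeated to cancel errors,
is also from Dagan et al.\ (2025). That a forecast placed at distance $\ell$
outside its cell pays only about $1/\ell$ for noise was shown by Chen (2026),
and (\ref{eq:noise}) is a dual form of this idea. What is added here is the
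reply built on the martingales $u_t(c)$, and the row-by-row estimate
(\ref{eq:count}).

\emph{(d)} The spacing $H$ of the cells in a family ensures that the other
coordinates of $u_t(c)$ cannot mask the $i$-th one. It is also the reason that
(\ref{eq:count}) has $w^{-3}$ rather than $w^{-q}$. This loss has no effect when
$m\geq4$. When $m=3$ it accounts for the difference between $r$ and $q+1$.

\emph{(e)} Proposition \ref{p:reply} uses only that the weather lies in a finite
subset of $[0,1]^k$. It therefore applies also when one announces the
probabilities of $k\geq2$ events that need not be exclusive, with days grouped
by the whole vector. For instance, order $N^{3.61}$ periods suffice for joint
forecasts of rain and of frost.

\emph{(f)} As in Hart (2023), the strategy is obtained from the minimax theorem,
and the proof gives no efficient way of computing it.

\section*{References}
\begin{list}{}{\leftmargin 1.8em \itemindent -1.8em \itemsep 0pt}
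\item Chen, E. (2026), ``Narrowing the Sequential Calibration Gap from Both
Sides,'' arXiv:2612.20611.
\item Dagan, Y., C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, and P.
Okoroafor (2025), ``Breaking the $T^{2/3}$ Barrier for Sequential
Calibration,'' \emph{STOC 2025}; arXiv:2406.13668.
\item Dai, E. and M. Fishelson (2026), ``Explicit Asymptotic Bounds for
Sequential Calibration Beyond $T^{2/3}$,'' arXiv:2610.07623.
\item Fishelson, M. and M. Mohri (2026), ``High-Dimensional Online Calibration
from Harmonic Weights,'' arXiv:2610.07740.
\item Foster, D. P. and R. V. Vohra (1998), ``Asymptotic Calibration,''
\emph{Biometrika} 85, 379--390.
\item Hart, S. (2023), ``Calibrated Forecasts: The Minimax Proof,'' arXiv
preprint (September 2022; version of January 2023).
\item Kakutani, S. (1941), ``A Generalization of Brouwer's Fixed Point
Theorem,'' \emph{Duke Mathematical Journal} 8, 457--459.
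\item Kuhn, H. W. (1953), ``Extensive Games and the Problem of Information,''
in \emph{Contributions to the Theory of Games II}, Princeton University Press,
193--216.
\item Mannor, S. and G. Stoltz (2010), ``A Geometric Proof of Calibration,''
\emph{Mathematics of Operations Research} 35, 721--727.
\item Noarov, G. (2026), ``Optimal Sequential Calibration,'' arXiv:2612.31356.
\item Peng, B. (2025), ``High Dimensional Online Calibration in Polynomial
Time,'' arXiv:2504.09096.
\item Qiao, M. and G. Valiant (2021), ``Stronger Calibration Lower Bounds via
Sidestepping,'' \emph{STOC 2021}.
\item von Neumann, J. (1928), ``Zur Theorie der Gesellschaftsspiele,''
\emph{Mathematische Annalen} 100, 295--320.
\end{list}

\end{document}
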